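# Weight Design for Finite-Time Exact Ratio Consensus over Digraphs

Claude

*Autonomous unpublished manuscript*

Abstract— **Finite-time exact ratio consensus (FTERC) computes averages with one fixed column stochastic matrix. Its number of steps is determined by the degrees of the nodes' minimal polynomials. In this paper, we ask how small this number can be made by choosing the weights, given the topology and exact arithmetic. In every strongly connected digraph, any one prescribed node can finish in as many steps as its eccentricity, which is optimal. If the links are bidirectional and may receive zero weight, all $n$ nodes can finish in $\mathcal O(D\min\{D,\log n\})$ steps, where $D$ is the diameter. The worst-case order $D\log n$ cannot be improved by weights that respect the symmetries of a rooted tree. With unidirectional links, some digraphs of diameter at most four need more than $n/2$ steps for every choice of weights, and the optimum is NP-hard to approximate within $n^{1-\delta}$ for any fixed $\delta\in(0,1)$.**

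Index Terms— **Finite-time consensus, minimal polynomial, weight design, inverse eigenvalue problem, digraphs**

## I. Introduction

Exact averaging allows a network to execute a centralized optimization method without a coordinator. Jiang, Doostmohammadian and Charalambous [1] use it to solve resource allocation problems over digraphs by the alternating direction method of multipliers (ADMM). Their averaging routine is FTERC [2], [3]. After two initial iterations, each ADMM iteration costs $t_{\max}$ consensus steps, where $t_{\max}$ is the largest degree of the nodes' minimal polynomials. These degrees depend on the weight matrix $P$, whereas the ADMM iterates do not. This raises the question studied here: *how small can $t_{\max}$ be made by the choice of $P$?*

Two lines of earlier work are relevant: *(i)* finite-time consensus and *(ii)* inverse eigenvalue problems for graphs.

In finite-time consensus, local minimal polynomials go back to [4]. Their degrees are bounded below by distances and above by equitable partitions [5], [6]. The upper bound is trivial for networks without such partitions, and generic weights give the worst value $t_{\max}=n$ by structural controllability [7]. Authors in [8] reduce the degree of the minimal polynomial numerically. If the matrix may change at every step, $2D$ steps suffice on undirected graphs of diameter $D$ (see [9]), but FTERC uses a constant matrix.

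In inverse eigenvalue problems, one minimizes the number of distinct eigenvalues of a symmetric matrix with a given graph. For trees, this number bounds the best $t_{\max}$ from above. It equals $D+1$ for special families [10], but can be larger [11], even by a constant factor [12]. We know of no bound on it that is nearly linear in $D$ for all trees. FTERC, however, requires only that each node *observe* few eigenvalues. Different nodes may observe different ones.

In this work, we first show that the distance bound can be attained at any one node of any strongly connected digraph (Theorem 1). The main result is that weights on a spanning tree of a bidirectional network achieve $t_{\max}=\mathcal O(D\min\{D,\log n\})$ (Theorem 2). This is within a factor $\mathcal O(\log n)$ of the lower bound $D+1$. The logarithm is necessary for weights that treat isomorphic sibling branches alike, as ours do (Theorem 3). For general digraphs, no bound of this kind holds, and the optimum is hard to approximate (Theorem 4). To our knowledge, Theorem 2 is the first bound for FTERC that is nearly linear in the diameter on all bidirectional networks. The weights are designed offline from the topology, and all results concern exact arithmetic.

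## II. Notation and Preliminaries

### A. Notation

The network is a digraph $\mathcal G$ on the nodes $1,\dots,n$, with $n\ge2$. It is *bidirectional* if the reverse of every link is a link. We write $\mathbb 1$ for the all-ones vector and $e_j$ for the $j$-th unit vector. The $(j,i)$ entry of a matrix belongs to the link from $i$ to $j$. The *support* of a matrix is the digraph of its nonzero off-diagonal entries.

The eccentricity $\operatorname{ecc}(j)$ is the largest distance from a node to $j$. The diameter $D$ and the radius $R$ are the largest and smallest eccentricities.

Assumption 1: The digraph $\mathcal G$ is strongly connected.

### B. Finite-Time Exact Ratio Consensus

Definition 1: A matrix $P$ is *admissible* if it is nonnegative, column stochastic and primitive, and its support is contained in $\mathcal G$. It is *full* if, in addition, its support equals $\mathcal G$ and its diagonal is positive.

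Definition 2: For a square matrix $A$, let $q_j$ be the monic polynomial of least degree with $e_j^{\mathrm T}q_j(A)=0$. Its degree is denoted by $M_j(A)+1$, and
$$t_{\max}(A)=1+\max_j M_j(A).$$

Thus $M_j(A)+1$ is the dimension of $\mathcal K_j=\operatorname{span}\{e_j^{\mathrm T}A^t:t\ge0\}$. If $A$ is symmetric, it is the number of eigenvalues having an eigenvector that is nonzero at $j$. These eigenvalues are the poles of $[(zI-A)^{-1}]_{jj}$.

Ratio consensus runs $y^{t+1}=Py^t$ and $x^{t+1}=Px^t$ with $x^0=\mathbb 1$. For admissible $P$, we have $q_j(z)=(z-1)p_j(z)$. The row $e_j^{\mathrm T}p_j(P)$ is nonzero and fixed by $P$, so it is a multiple of $\mathbb 1^{\mathrm T}$. If $\beta_0,\dots,\beta_{M_j}$ are the coefficients of $p_j$, then
$$\frac1n\sum_{i=1}^n y_i^0=\frac{\sum_{t=0}^{M_j}\beta_t y_j^t}{\sum_{t=0}^{M_j}\beta_t x_j^t}.\tag{1}$$
This is the FTERC formula [2]. No shorter linear filter gives the sum for all $y^0$, because $e_j^{\mathrm T}p(P)=\mathbb 1^{\mathrm T}$ implies that $q_j$ divides $(z-1)p(z)$.

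### C. Scaling and Distances

The first lemma allows us to ignore stochasticity in the constructions.

Lemma 1: Let $A$ be real, with nonnegative off-diagonal entries and a strongly connected support contained in $\mathcal G$. There is an admissible $P$ with positive diagonal, the same support, and $M_j(P)=M_j(A)$ for all $j$.

Proof: For large $c$, the matrix $B=A+cI$ is primitive and has positive diagonal. Let $u^{\mathrm T}B=\rho u^{\mathrm T}$ with $u>0$, and put $U=\operatorname{diag}(u)$. Then $P=\rho^{-1}UBU^{-1}$ is admissible. For every polynomial $q$,
$$e_j^{\mathrm T}q(P)=u_j\,e_j^{\mathrm T}q\big((A+cI)/\rho\big)U^{-1},$$
so the degrees agree. ■

Part (i) of the next lemma is the known distance bound [5], [6].

Lemma 2: Let $P$ be admissible with support $\mathcal H$.

(i) $M_j(P)\ge\operatorname{ecc}(j)$ for every $j$.

(ii) If $h\ne j$ and some node has finite distance $\Delta$ to $j$ in $\mathcal H-h$, then $M_j(P)+M_h(P)\ge\Delta+1$.

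Proof: At a node whose distance to $j$ in $\mathcal H$ is $t$, the row $e_j^{\mathrm T}P^t$ is positive and all earlier rows vanish. Distances in $\mathcal H$ are at least those in $\mathcal G$. Hence the rows with $t\le\operatorname{ecc}(j)$ are independent, which proves (i).

For (ii), $e_j^{\mathrm T}P^t$ converges to a positive multiple of $\mathbb 1^{\mathrm T}$. So $\mathbb 1^{\mathrm T}$ lies in both $\mathcal K_j$ and $\mathcal K_h$, and $W=\mathcal K_j+\mathcal K_h$ has dimension at most $M_j+M_h+1$. Since $e_h^{\mathrm T}\in W$, this space is invariant under right multiplication by $\tilde P=P(I-e_he_h^{\mathrm T})$. The rows $e_j^{\mathrm T}\tilde P^t$ count weighted walks that avoid $h$. As in (i), they are independent for $0\le t\le\Delta$. They vanish at $h$, so adding $e_h^{\mathrm T}$ gives $\dim W\ge\Delta+2$. ■

## III. Main Results

The weight design problem is to determine
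$$\tau(\mathcal G)=\min\{t_{\max}(P):P\text{ is admissible}\}.\tag{2}$$
Lemma 2 gives $D+1\le\tau(\mathcal G)\le n$. We begin with the version in which only one node needs the average.

### A. Weights for One Node

We perturb a tree and restore the spectral condition by the implicit function theorem, in the spirit of the Jacobian method of [13].

Theorem 1: Under Assumption 1, for every node $j$, the minimum of $M_j(P)$ over admissible matrices equals $\operatorname{ecc}(j)$. It is attained by a full matrix.

Proof: Let $r=\operatorname{ecc}(j)$. Choose distinct reals $a_0,\dots,a_r$, and put $q(z)=\prod_{i=0}^r(z-a_i)$. Let $N$ be the adjacency matrix of a shortest-path tree directed towards $j$, and let $E$ be that of the remaining links. For $d\in\mathbb R^n$, define
$$A(d,\varepsilon)=\operatorname{diag}(d)+N+\varepsilon E,\qquad \Phi(d,\varepsilon)=e_j^{\mathrm T}q\big(A(d,\varepsilon)\big).$$

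Let $u=u_i\to\dots\to u_0=j$ be the tree path from a node $u$. The entry $[A(d,0)^t]_{ju}$ is the sum of all monomials of degree $t-i$ in $d_{u_0},\dots,d_{u_i}$, which is the divided difference of $z^t$ at these points. When the points are distinct, it follows that
$$\Phi_u(d,0)=\sum_{l=0}^{i}\frac{q(d_{u_l})}{\prod_{l'\ne l}(d_{u_l}-d_{u_{l'}})}.$$

Put $d_u^*=a_i$ for every $u$ at distance $i$ to $j$. Then $\Phi(d^*,0)=0$. With the nodes ordered by distance, the Jacobian in $d$ at this point is triangular. Its diagonal entries are
$$\frac{q'(a_i)}{\prod_{l<i}(a_i-a_l)}\ne0.$$
Therefore, for small $\varepsilon>0$, some $d$ satisfies $\Phi(d,\varepsilon)=0$. The matrix $A(d,\varepsilon)$ has support $\mathcal G$ and $M_j\le r$. Lemmas 1 and 2 complete the proof. ■

### B. Levels on a Spanning Tree

To serve all nodes at once, we will force many eigenvalues along each root-to-leaf path of a tree to coincide. This subsection contains the combinatorial preparation.

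Let $\mathcal T$ be a tree with $n$ nodes, root $o$ and depth $R$. The subtree $\mathcal T_v$ consists of $v$ and its descendants. As in the heavy path decomposition [14], a child $c$ of $v$ is *heavy* if $|\mathcal T_c|>|\mathcal T_v|/2$, and *light* otherwise. The links to heavy children partition the nodes into paths, possibly trivial, which we call *spines*. Spines are listed from top to bottom, the root being at the top.

A *level function* is an integer-valued function $\ell$ that increases strictly from parent to child. Let $I_v$ be the set of levels occurring in $\mathcal T_v$. A node is a *$p$-fork* if at least two of its children $c$ have $p\in I_c$.

We need a coloring lemma of Keszegh, whose short proof is included.

Lemma 3 ([15]): Given reals $\theta_1,\dots,\theta_m$, the indices can be given signs so that, for every $y$, the subsequence of indices with $\theta_i\ge y$ has no four consecutive members of equal sign.

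Proof: Insert the indices into a list, each at its natural position, in decreasing order of $\theta_i$. We maintain two properties: the signed members alternate, and no two unsigned members are adjacent. A new member is unsigned. It has at most one unsigned neighbor. If it has one, give the two opposite signs, in the order that preserves alternation. At every stage, any four consecutive members include both signs. Sign the remaining indices arbitrarily at the end. ■

Lemma 4: There are a level function $\ell$ with $I_o=\{0,\dots,L\}$ and $L\le3R$, and integers $\bar\ell(v)$, with the following property. For every $p$ and every spine, any run of consecutive $p$-forks of that spine whose levels have equal parity contains at most three nodes $b$ with $\bar\ell(b)\ne p$.

Proof: We treat the spines from the bottom up. For each spine $v_0,v_1,\dots$, we define the levels in $\mathcal T_{v_0}$ relative to $\ell(v_0)$, and we ensure that $I_{v_0}$ is an interval of integers. At the end we set $\ell(o)=0$.

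Every light child of a spine node $v$ receives level $\ell(v)+1$. By induction, the subtrees of these children together use exactly the levels $\ell(v)+1,\dots,\ell(v)+s(v)$, where $s(v)\ge0$ is already determined. Put $\bar\ell(v)=\ell(v)+s(v)$.

Let $u_1,\dots,u_m$ be the spine nodes with $s\ge2$, and write $u_i=v_{t_i}$. Apply Lemma 3 to
$$\theta_i=t_i+(i-1)+s(u_i).$$
Choose $\delta_i\in\{0,1\}$, with $\delta_1=0$, so that the parities of
$$\ell(u_i)=\ell(v_0)+t_i+(i-1)+\delta_i$$
agree with the resulting signs up to a common reversal. To realize these levels, let the increment along the spine be $2+\delta_{i+1}-\delta_i\in\{1,2,3\}$ just after $u_i$, for $i<m$, and $1$ elsewhere. At most two levels are skipped after $u_i$, and they occur in its light subtrees. Thus $I_{v_0}$ is an interval. All increments are at most $3$, so $L\le3R$.

Fix $p$, and let $S=\{u_i:\ell(v_0)+\theta_i\ge p\}$. Note that $\bar\ell(u_i)=\ell(v_0)+\theta_i+\delta_i$.

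A $p$-fork $b$ has a light subtree containing level $p$, so $\ell(b)<p\le\bar\ell(b)$. If $p\ne\bar\ell(b)$, then $s(b)\ge2$ and $b\in S$. Conversely, let $u\in S$ lie above a $p$-fork of the spine. Then $\ell(u)<p\le\bar\ell(u)$, so level $p$ occurs in a light subtree of $u$ as well as in its heavy subtree. Hence $u$ is a $p$-fork.

It follows that the members of $S$ in a run of consecutive $p$-forks are consecutive in $S$. If their parities are equal, there are at most three of them. ■

### C. Weights for All Nodes

Let $A$ be a symmetric matrix supported on $\mathcal T$, with diagonal entries $d_v$ and with entry $\sqrt{w_c}>0$ between each node $c$ and its parent. Let $A_v$ be its principal submatrix on $\mathcal T_v$. By the Schur complement formula, the functions $g_v(z)=[(zI-A_v)^{-1}]_{vv}$ are the unique solution of
$$\frac1{g_v(z)}=z-d_v-\sum_{c\text{ child of }v}w_c\,g_c(z).\tag{3}$$
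Following Duarte [16], we construct $A$ by prescribing $g_o$ and solving (3) downwards. The function $g_v$ will have one pole for each level in $I_v$. Each pole moves slightly from parent to child, and we control this motion through the way its residue is divided at forks.

Take the levels of Lemma 4 and define
$$a_p=(-1)^p(L+1-p),\qquad \omega_{v,p}=\prod_{u\text{ proper ancestor of }v}(a_p-a_{\ell(u)})^2\quad(p\in I_v).$$
For $p\in I_v$ with $p>\ell(v)$, let
$$\gamma_{v,p}=(a_{\ell(v)}-a_p)\,\frac{\omega_{v,p}}{\omega_{v,\ell(v)}}.$$
Since $|a_{\ell(v)}|>|a_p|$, this number has sign $(-1)^{\ell(v)}$.

Let $b_0,\dots,b_r$ be the $p$-forks of a spine. Set $\nu_0=0$. For $i\ge1$, let $\nu_i$ be $(-1)^{\ell(b_i)}$ times the length of the longest run of equal parity in $b_1,\dots,b_i$ that ends at $b_i$. Then $\nu_i-\nu_{i-1}$ is nonzero and has the sign of $\gamma_{b_i,p}$.

We introduce one unknown $\xi_{b_i,p}\in[1/2,2]$ for each such pair with $i\ge1$, over all spines and all $p$. We also introduce a small $\varepsilon>0$. Throughout the construction, implied constants depend only on $\mathcal T$ and $\ell$, and not on $\varepsilon$ or $\xi$.

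*1) Masses:* We define numbers $m_{v,p}>0$ for $p\in I_v$, and abbreviate $m_v=m_{v,\ell(v)}$. Start with $m_o=1$. For $p=1,\dots,L$ in turn, put
$$m_{o,p}=\varepsilon\min\{m_u:\ell(u)<p\},$$
and pass this mass down to the nodes of level $p$. A node $v$ divides $m_{v,p}$ equally among its children $c$ with $p\in I_c$, with one exception. If $b_0,\dots,b_r$ are the $p$-forks of a spine and $1\le i\le r$, then $b_{i-1}$ gives its heavy child the amount
$$\xi_{b_i,p}\,\eta\,m_{b_i}\,\frac{\nu_i-\nu_{i-1}}{\gamma_{b_i,p}},\qquad\text{where }\eta=\frac{m_{b_0,p}}{m_{b_0}}.\tag{4}$$
It divides the remainder equally among its other children with $p\in I_c$. The amount (4) is positive, and $m_{b_i}$ is already defined because $\ell(b_i)<p$. No $p$-fork lies between $b_{i-1}$ and $b_i$, so (4) equals $m_{b_i,p}$.

By induction on $p$, all masses are positive and
$$m_{v,p}\le\varepsilon\,m_u\qquad\text{whenever }\ell(u)<p.\tag{5}$$
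Indeed, $m_{b_i,p}=\Theta(\eta m_{b_i})$ for all $i\ge0$, while $m_{b_i}\le\varepsilon m_{b_{i-1}}$ by (5) at an earlier level. So (4) is an $\mathcal O(\varepsilon)$ fraction of $m_{b_{i-1},p}$, and the remainder is positive for small $\varepsilon$. Then $m_{v,p}\le m_{o,p}$ gives (5).

*2) Poles and residues:* The next lemma describes one step of (3). Its errors are relative, regardless of the ratios among the small residues.

Lemma 5: Let $I\subseteq\{0,\dots,L\}$ have least element $i$, and let
$$g(z)=\sum_{p\in I}\frac{r_p}{z-\lambda_p},\qquad r_p>0,\qquad\sum_{p\in I}r_p=1.$$
Suppose that the poles are real, with $\lambda_p=a_p+\mathcal O(\varepsilon)$, and that $r_p=\mathcal O(\varepsilon)$ for $p\ne i$. For small $\varepsilon$,
$$\frac1{g(z)}=z-d-\sum_{p\in I\setminus\{i\}}\frac{\rho_p}{z-\zeta_p},$$
where $d,\zeta_p,\rho_p$ are real, depend continuously on the data, and satisfy
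$$\zeta_p-\lambda_p=r_p(a_i-a_p)(1+\mathcal O(\varepsilon)),\qquad \rho_p=r_p(a_i-a_p)^2(1+\mathcal O(\varepsilon)).$$

Proof: Fix $p\ne i$ and put $f(z)=g(z)-r_p/(z-\lambda_p)$. On the interval $|z-a_p|\le1/2$, we have $f(z)=1/(z-a_i)+\mathcal O(\varepsilon)$, and both $1/f$ and $f'$ are $\mathcal O(1)$. The map $z\mapsto\lambda_p-r_p/f(z)$ sends this interval to within $\mathcal O(\varepsilon)$ of $a_p$, so it has a fixed point $\zeta_p$. This point is a zero of $g$, and $\zeta_p-\lambda_p=-r_p/f(\zeta_p)$ gives the first estimate.

The numerator of $g$ is monic of degree $|I|-1$. We have therefore found all its zeros, which are simple and continuous in the data. Partial fractions give the expansion with $\rho_p=-1/g'(\zeta_p)$. Finally, $g'(\zeta_p)=-f(\zeta_p)^2/r_p+\mathcal O(1)$ gives the second estimate. ■

We now construct functions $g_v(z)=\sum_{p\in I_v}r_{v,p}/(z-\lambda_{v,p})$, with residues summing to one, such that
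$$\lambda_{v,p}=a_p+\mathcal O(\varepsilon),\qquad r_{v,p}=\frac{\omega_{v,p}\,m_{v,p}}{\omega_{v,\ell(v)}\,m_v}\,(1+\mathcal O(\varepsilon)).\tag{6}$$
At the root, take $\lambda_{o,p}=a_p$ and residues proportional to $m_{o,p}$. Given $g_v$, Lemma 5 applies by (5) and (6), and yields $d_v$, $\zeta_{v,p}$ and $\rho_{v,p}$. For each child $c$, define
$$w_c\,g_c(z)=\sum_{p\in I_c}\frac{m_{c,p}}{m_{v,p}}\,\frac{\rho_{v,p}}{z-\zeta_{v,p}},\tag{7}$$
where $w_c>0$ is the sum of the residues on the right. Up to a common factor, these residues are $\omega_{c,p}m_{c,p}(1+\mathcal O(\varepsilon))$. By (5), those with $p>\ell(c)$ are $\mathcal O(\varepsilon)$ times the one with $p=\ell(c)$. Hence (6) holds at $c$, with $\lambda_{c,p}=\zeta_{v,p}$.

Mass is conserved, so summing (7) over the children gives (3) exactly. The numbers $d_v$ and $w_c$ therefore define a matrix $A$ whose subtree resolvent entries are these $g_v$.

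*3) Exact coincidences:* Lemma 5 and (6) give
$$\zeta_{v,p}-\lambda_{v,p}=\gamma_{v,p}\,\frac{m_{v,p}}{m_v}\,(1+\mathcal O(\varepsilon)).$$
Sum this over the spine nodes after $b_{i-1}$, up to and including $b_i$. The left side telescopes. On the right, $m_{v,p}$ is constant, while $m_v$ shrinks by a factor of at most $\varepsilon$ at each step. The earlier terms are thus $\mathcal O(\varepsilon)$ times the last one. By (4),
$$\Psi_{b_i,p}(\xi):=\frac{\zeta_{b_i,p}-\zeta_{b_{i-1},p}}{\eta\,(\nu_i-\nu_{i-1})}=\xi_{b_i,p}\,(1+\mathcal O(\varepsilon)),$$
uniformly in $\xi$.

Fix a sufficiently small $\varepsilon$. The map $\xi\mapsto\xi/\Psi(\xi)$, with componentwise division, is continuous and sends the box of unknowns into itself. By Brouwer's theorem it has a fixed point, at which every component of $\Psi$ equals one. (If there are no unknowns, this step is void.) For this choice, on every spine and for every $p$,
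$$\zeta_{b_i,p}=\zeta_{b_0,p}+\eta\,\nu_i,\qquad i=0,\dots,r.\tag{8}$$

We can now count the eigenvalues observed by each node.

Theorem 2: Let $\mathcal G$ be bidirectional and satisfy Assumption 1. Then
$$D+1\le\tau(\mathcal G)\le27\,R\min\{R,\log_2 n\}.\tag{9}$$
The upper bound is met by a matrix that is supported on a rooted spanning tree and is invariant under all automorphisms of that tree fixing the root.

Proof: Let $\mathcal T$ be a breadth-first spanning tree from a node of eccentricity $R$, and construct $A$ as above. Fix a node $j$, and let $Af=\lambda f$ with $f_j\ne0$. We locate $\lambda$ by an argument going back to Parter [17].

Let $c$ be the first node on the path from $o$ to $j$ with $f_c\ne0$. If $c=o$, then $\lambda$ is one of the $L+1$ poles of $g_o$. Otherwise, $f$ vanishes at the parent $v$ of $c$, and at the parent of $v$ if there is one. The eigenvalue equation at $v$ forces $f_{c'}\ne0$ for another child $c'$. Since $f_v=0$, the restrictions of $f$ to $\mathcal T_c$ and $\mathcal T_{c'}$ are eigenvectors of $A_c$ and $A_{c'}$. So $\lambda$ is a common pole of $g_c$ and $g_{c'}$. The numbers $\zeta_{v,p}$ are distinct for distinct $p$. Hence $\lambda=\zeta_{v,p}$, where $v$ is a $p$-fork and a proper ancestor of $j$.

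There are at most $R$ proper ancestors of $j$. Entering a new spine at least halves the subtree size, and the subtree of a proper ancestor has at least two nodes. These ancestors therefore meet at most $\kappa=\min\{R,\log_2n\}$ spines, each in an initial segment.

Fix such a segment and a level $p\ge1$. Let $\chi$ be the number of nodes $v$ in the segment with $\bar\ell(v)=p$. By Lemma 4, every $p$-fork $b_i$ in the segment has $|\nu_i|\le3+\chi$. By (8), these forks contribute at most $7+2\chi$ distinct values. Each ancestor is counted by $\chi$ for at most one $p$. Summing over all segments and levels,
$$M_j(A)+1\le(L+1)+7L\kappa+2R\le27R\kappa.$$
Lemma 1 gives an admissible matrix with the same bound. The lower bound is Lemma 2(i).

For invariance, use the same deterministic rule in Lemma 3 on every spine. The levels are then invariant, and the construction commutes with automorphisms fixing $o$. Apply Brouwer's theorem on the nonempty compact convex set of invariant vectors $\xi$. The resulting $A$ is invariant, and so is the Perron vector used in Lemma 1. ■

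Remark 1: With these weights, each ADMM iteration of [1] after the first two takes $\mathcal O(D\min\{D,\log n\})$ consensus steps on a bidirectional network, and the ADMM iterates are unchanged. Theorem 2 is an existence result. Its weights have widely separated magnitudes, and we make no claim about their conditioning or the cost of computing them.

### D. Lower Bounds

The logarithm in (9) cannot be removed within the class of invariant matrices. The proof uses a known bound on common zeros of orthogonal polynomials (see [18]), which we rederive.

Theorem 3: Let $\mathcal G_k$ be the bidirectional tree obtained from the complete binary tree of depth $k$ by attaching a path of $k^2$ new nodes to each leaf. Every admissible $P$ invariant under the automorphisms fixing the root satisfies
$$t_{\max}(P)\ge\tfrac56k^3=\big(\tfrac5{12}-o(1)\big)D\log_2n\qquad(k\to\infty).$$

Proof: Here $R=k+k^2$, $D=2R$ and $\log_2n=(1+o(1))k$. Primitivity makes all link weights positive, and invariance makes all weights depend only on depths. On vectors that depend only on depth, $P$ thus acts as a tridiagonal matrix $J$, indexed by $0,\dots,R$, with positive off-diagonal entries.

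Given $\lambda$, put $f_R=1$ and solve rows $R,\dots,1$ of $Jf=\lambda f$ for $f_{R-1},\dots,f_0$. Two consecutive entries never vanish together. For $1\le i\le k$, let $Z_i$ be the set of $\lambda$ for which $f_{i-1}=0$. This is the spectrum of the block of $J$ on the indices $i,\dots,R$. It consists of $R-i+1>k^2$ distinct real numbers.

Fix a leaf $j$ and $\lambda\in Z_i$. Let $c$ be the ancestor of $j$ at depth $i$, and let $c'$ be its sibling. Assign $f_t$ to the depth-$t$ nodes of $\mathcal T_c$, assign $-f_t$ to those of $\mathcal T_{c'}$, and assign zero elsewhere. This is a right eigenvector of $P$ that is nonzero at $j$, so $q_j(\lambda)=0$.

Consecutive sets $Z_i$ are disjoint. If $i'>i+1$ and $\lambda\in Z_i\cap Z_{i'}$, then $(f_i,\dots,f_{i'-2})$ is an eigenvector of a fixed block of order $i'-i-1$. Hence $|Z_i\cap Z_{i'}|\le i'-i-1$, and
$$\deg q_j\ge k^3-\sum_{i<i'}(i'-i-1)=k^3-\binom k3\ge\tfrac56k^3.\qquad■$$

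With unidirectional links, it may be impossible to make even two prescribed nodes fast, although Theorem 1 applies to each separately.

Theorem 4:

(i) For every odd $n\ge5$, there is a strongly connected, balanced, planar digraph with $D\le4$ and a node $h$ such that every admissible $P$ satisfies $M_j(P)+M_h(P)\ge n-1$ for all $j\ne h$. In particular, $\tau(\mathcal G)\ge(n+1)/2$.

(ii) For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish $\tau(\mathcal G)\le11$ from $\tau(\mathcal G)>11n^{1-\delta}$, even when $D\le4$.

Proof: For (i), take a directed cycle on $n-1$ nodes, and join every second node in both directions to a hub $h$. This digraph is balanced and planar. Every node is within two steps of $h$ in each direction, so $D\le4$. Each cycle link is either the only outgoing link of its tail or the only incoming link of its head. It therefore belongs to every admissible support. Apply Lemma 2(ii) with $\Delta=n-2$.

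For (ii), take a formula in conjunctive normal form with $n_v$ variables and $n_c$ nonempty clauses. Create a hub $h$, junctions $s_0,\dots,s_N$, and $N$ blocks. Each block has one node for each variable, each of the $2n_v$ literals, and each clause. Block $i$ has links

- from $s_{i-1}$ to every variable;
- from every variable to its two literals;
- from every literal to the clauses containing it;
- from every clause to $s_i$.

Join $h$ in both directions to all junctions and literals. Again $D\le4$.

Suppose the formula is satisfiable, and fix a satisfying assignment. Of the links leaving a variable, retain only the one to its false literal. Of the links entering a clause, retain only one from a true literal. Retain all other links. The resulting digraph is strongly connected. Let $B$ be its adjacency matrix, and let $B_0$ be $B$ with row and column $h$ set to zero. A walk avoiding $h$ cannot pass through a literal, so it has at most four links, and $B_0^5=0$. For each $j$, the span of
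$$e_h^{\mathrm T},\qquad e_h^{\mathrm T}BB_0^t,\qquad e_j^{\mathrm T}B_0^t\qquad(0\le t\le4)$$
is invariant under $B$. Indeed, if a row $y$ vanishes at $h$, then $yB-yB_0$ is a multiple of $e_h^{\mathrm T}$. Hence $t_{\max}(B)\le11$, and Lemma 1 gives $\tau(\mathcal G)\le11$.

Suppose the formula is unsatisfiable, and let $\mathcal H$ be any admissible support. Strong connectivity forces all junction-to-variable and clause-to-junction links into $\mathcal H$. In block $i$, choose for each variable one outgoing link of $\mathcal H$, and declare the literal at its head false. Some clause then has only false literals, and it has an incoming link in $\mathcal H$. Thus $\mathcal H-h$ has a path from $s_{i-1}$ to $s_i$. The distance from $s_0$ to $s_N$ in $\mathcal H-h$ is consequently $4N$. Lemma 2(ii) gives $\tau(\mathcal G)>2N$.

Finally, put $c=3n_v+n_c+3$, so that $n\le cN$, and take $N=(6c)^{\lceil1/\delta\rceil}$. The construction has polynomial size, and $11n^{1-\delta}\le11cN^{1-\delta}\le2N$. ■

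## IV. Examples

Consider the digraph with links $1\to3$, $1\to4$, $2\to1$, $2\to4$, $3\to1$ and $4\to2$, for which $\operatorname{ecc}(1)=2$. Suppose first that each node divides its value equally among itself and its out-neighbors. The rows $e_1^{\mathrm T}(6P)^t$ for $t=0,1,2$ are then $(1,0,0,0)$, $(2,2,3,0)$ and $(10,8,15,6)$. Their span does not contain $\mathbb 1^{\mathrm T}$, so $M_1=3$. In contrast, the full matrix
$$P=\frac14\begin{bmatrix}2&2&1&0\\0&1&0&2\\1&0&3&0\\1&1&0&2\end{bmatrix}$$
satisfies $e_1^{\mathrm T}(16P^2-4P+I)=4\cdot\mathbb 1^{\mathrm T}$. Node $1$ obtains the average after two steps, as Theorem 1 predicts.

Next, take a bidirectional path on $n-1$ nodes and join each of them in both directions to a hub, so that $D\le2$. By Lemma 2(ii), every full matrix has $t_{\max}\ge(n+1)/2$. The adjacency matrix of the spanning star has at most three distinct eigenvalues, so Lemma 1 gives $\tau(\mathcal G)\le3$. The freedom to leave links unused is therefore necessary in Theorem 2.

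## V. Conclusions

The number of FTERC steps has been studied as a weight design problem. One prescribed node can always attain its distance bound. On bidirectional networks, weights on a spanning tree bring all nodes within a factor $\mathcal O(\log n)$ of the diameter. On general digraphs, the optimum can be linear in $n$ at constant diameter and is NP-hard to approximate.

Theorem 3 covers only invariant weights, and it remains open whether unrestricted weights achieve $\mathcal O(D)$ on every bidirectional network. Another open problem is the best bound when the nonzero weights must be bounded away from zero.
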